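\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Converse for Two Confidential Messages with a Common Observation: The Known Outer Bound Can Be Loose by a Factor Approaching Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the strong secrecy region of Bjelakovi\'c, Mohammadi and Sta\'nczak for two confidential messages can be enlarged. Our channels act as a broadcast channel $\B$ with probability $\epsilon$, and otherwise give both receivers the same output of a channel $J$. The receivers know which case occurred. The outer bound of Liu et al.\ does not depend on $J$. For every finite input alphabet and $\delta>0$ we find one finite $J$ such that, for all small $\epsilon$, no code beats time division by more than $\delta\epsilon$ in any weighted average of the rates. This holds even under weak secrecy, for every $\B$ that has binary input, is semi-deterministic, or has a more capable receiver. For other $\B$ we prove a possibly weaker bound of the same form. It follows that the outer bound can exceed the capacity region by a factor arbitrarily close to two, which is the largest possible. This happens with binary inputs, and for the sum rate with ternary inputs.
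\end{abstract}

\section{Introduction}

Wyner's wiretap channel \cite{Wyner} was extended by Csisz\'ar and K\"orner \cite{CK} to general broadcast channels with one confidential message. Liu et al.\ \cite{LMSY} gave each of two receivers a message that must be hidden from the other, and derived an inner and an outer bound under weak secrecy. Bjelakovi\'c, Mohammadi and Sta\'nczak \cite{BMS} carried the inner bound over to strong secrecy and studied stealth in the sense of Hou and Kramer \cite{HK}. A proof that also covers quantum outputs is given in \cite{BGSS}.

The inner bound contains time division, and the outer bound lies within twice the time-division region. The later outer bounds in \cite{XCC,GKP} use the same secrecy inequalities as \cite{LMSY}. They are tight for semi-deterministic channels, and we know of no published channel on which they fail. Without secrecy, the analogous outer bound is known to be loose \cite{GGNY}; a recent example has sum capacity $7/3$ against a bound of at least $5/2$ \cite{GLN}. Marton's inner bound is not tight either \cite{HLL}. An evaluation of the single-letter region of \cite{BMS}, which rests on Marton coding, therefore does not by itself say what longer codes can do.

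In this paper we prove a converse for receivers that usually share one suitably chosen observation. Such an observation cancels from every inequality of \cite{LMSY}'s outer bound. We show that it can nevertheless remove almost all the gain of serving both receivers at once. For the classes named in the abstract, the region of \cite{BMS} then cannot be improved by more than $\delta\epsilon$. The outer bound, on the other hand, may still promise almost a doubling.

The proof uses auxiliary receivers, an approach due to Gohari and Nair \cite{GN}. It needs mutual information to be concave along the segment between the two receivers. Concavity of this kind fails for general channels \cite{KM} but holds for Gaussian ones \cite{PP}. The main new step is to imitate an arbitrary small change of a channel by Gaussian side information whose strength depends on the output letter. Mixtures with a common component appear in \cite{HLL} for a different purpose, the removal of an input constraint.

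\subsection{Notation}
Logarithms are natural and $h$ is the binary entropy. The input alphabet $\cX$ is finite, and $\cP$ is the simplex of distributions on it. For a continuous $\varphi:\cP\to\mathbb{R}$ we write $\|\varphi\|=\max|\varphi|$ and $\osc\varphi=\max\varphi-\min\varphi$. Its upper concave and lower convex envelopes are $\varphi^\cap$ and $\varphi^\cup$. They are continuous because $\cP$ is a polytope. The affine function that agrees with $\varphi$ at the vertices of $\cP$ is $L\varphi$, and $\mathcal{C}_0$ is the space of continuous $\varphi$ with $L\varphi=0$.

A channel with input $X$ and its output are denoted by the same letter. We put $f_A(p)=I(X;A)$ for $X\sim p$, so that $f_A\in\mathcal{C}_0$. A channel is \emph{finite} if its output alphabet is. We call $A$ a \emph{garbling} of $A'$ if it is obtained by passing $A'$ through a further channel. A \emph{mixture} of channels $A_k$ with weights $\omega_k$ draws $k$ independently of the input and outputs $(k,A_k)$. Its function $f$ is $\sum_k\omega_kf_{A_k}$.

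\section{System Model}

Let $\B=P(y_1,y_2|x)$ be a discrete memoryless broadcast channel. The messages $W_1,W_2$ are independent and uniform on sets of sizes $M_1,M_2$. A stochastic encoder maps them to $X^n$, and receiver $t\in\{1,2\}$ estimates $W_t$ from $Y_t^n$. We write $\bar t=3-t$.

\begin{definition}
A pair $(R_1,R_2)$ is achievable if there are codes with vanishing error probabilities, $\liminf\frac1n\log M_t\ge R_t$, and
\begin{align*}
\tfrac1n I(W_t;Y_{\bar t}^n|W_{\bar t})\to0,\qquad t=1,2.
\end{align*}
The closure of the set of such pairs is the capacity region $\mathcal{R}$.
\end{definition}

This is weak secrecy, so our converse also applies to strong secrecy, where the factor $1/n$ is dropped. By Fano's inequality, removing the conditioning on $W_{\bar t}$ does not change $\mathcal{R}$.

The inner bound $\mathcal{R}_{\rm in}$ of \cite{LMSY,BMS} is the closure of the set of nonnegative pairs with
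\begin{align}
R_t\le I(V_t;Y_t|U)-I(V_t;Y_{\bar t},V_{\bar t}|U),\quad t=1,2,\label{eq:in}
\end{align}
for some $U-(V_1,V_2)-X-(Y_1,Y_2)$. The outer bound $\mathcal{R}_{\rm out}$ \cite[Theorem 3]{LMSY} requires in addition $U-V_t-X$, and replaces (\ref{eq:in}) by
\begin{equation}\label{eq:out}
\begin{aligned}
R_t&\le I(V_t;Y_t|U)-I(V_t;Y_{\bar t}|U),\\
R_t&\le I(V_t;Y_t|V_{\bar t},U)-I(V_t;Y_{\bar t}|V_{\bar t},U).
\end{aligned}
\end{equation}

Put $\Delta=f_{Y_1}-f_{Y_2}$. If $p_U$ denotes the conditional law of $X$ given $U$, then for $(U,V)-X-(Y_1,Y_2)$
\begin{align}
I(V;Y_1|U)-I(V;Y_2|U)=\E\Delta(p_U)-\E\Delta(p_{UV}).\label{eq:post}
\end{align}
The two wiretap capacities \cite{CK} are therefore
\begin{align*}
C_1=\max(\Delta-\Delta^\cup),\qquad C_2=\max(\Delta^\cap-\Delta);
\end{align*}
see \cite{OU} for this geometric view. Let $\mathcal{T}$ be the time-division triangle with vertices $(0,0)$, $(C_1,0)$ and $(0,C_2)$. Then
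\begin{align}
\mathcal{T}\subseteq\mathcal{R}_{\rm in}\subseteq\mathcal{R}\subseteq\mathcal{R}_{\rm out}\subseteq[0,C_1]\times[0,C_2]\subseteq2\mathcal{T}.\label{eq:chain}
\end{align}

\begin{definition}[Common observation]
Let $J$ be a finite channel and $0<\epsilon<1$. The channel $\B^J_\epsilon$ acts as $\B$ with probability $\epsilon$. Otherwise it gives both receivers the same output of $J$. The choice is independent of the input and is revealed to both receivers.
\end{definition}

The function $\Delta$ of $\B^J_\epsilon$ is $\epsilon$ times that of $\B$. By (\ref{eq:post}), its wiretap capacities, its triangle and its outer bound are exactly $\epsilon$ times those of $\B$, whatever $J$ is.

\begin{definition}\label{def:hat}
Let $\mathcal{G}$ be the set of functions
\begin{align*}
G=c\,(f_{K^+}-f_K)+\ell,
\end{align*}
where $c\ge0$, $\ell$ is affine, and $K$ is a garbling of $K^+$, both finite. Put
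\begin{align*}
\hat C_1=\inf_{G\in\mathcal{G}}\osc(\Delta+G),\qquad
\hat C_2=\inf_{G\in\mathcal{G}}\osc(-\Delta+G).
\end{align*}
\end{definition}

Every $G\in\mathcal{G}$ is concave, since $f_{K^+}-f_K=I(X;K^+|K)$. If $0\le\Delta+G\le m$, then $\Delta^\cup\ge-G$ and so $C_1\le m$. The choice $G=I(X;Y_2|Y_1)$ gives $\Delta+G=I(X;Y_1|Y_2)$. Thus
\begin{align}
C_1\le\hat C_1\le\max_pI(X;Y_1|Y_2)\le\log|\cX|,\label{eq:sato}
\end{align}
and likewise for receiver 2. Viewed as functionals of $\Delta\in\mathcal{C}_0$, both $C_t$ and $\hat C_t$ are $2$-Lipschitz in $\|\cdot\|$.

\section{A Converse for Channels with a Common Observation}

Our main result is the following. The quantities $C_t$ and $\hat C_t$ refer to $\B$.

\begin{theorem}\label{th:main}
For every finite $\cX$ and $\delta>0$ there are a finite channel $J$ and $\epsilon_0>0$ with the following property. For every $\B$ with input alphabet $\cX$, every $0<\epsilon\le\epsilon_0$ and every $\theta\in[0,1]$, each pair achievable on $\B^J_\epsilon$ satisfies
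\begin{align}
\theta R_1+(1-\theta)R_2\le\epsilon\big(\max\{\theta\hat C_1,(1-\theta)C_2\}+\delta\big).\label{eq:main}
\end{align}
The same holds with the receivers exchanged.
\end{theorem}

\begin{corollary}\label{cor}
Suppose that $\B$ satisfies one of these conditions:
\begin{enumerate}
\item $|\cX|=2$;
\item one of $Y_1,Y_2$ is a function of $X$;
\item one receiver is more capable, i.e., $\Delta\ge0$ or $\Delta\le0$.
\end{enumerate}
With $J$ and $\epsilon$ as in Theorem~\ref{th:main}, the largest achievable value of $\theta R_1+(1-\theta)R_2$ on $\B^J_\epsilon$ exceeds the time-division value $\epsilon\max\{\theta C_1,(1-\theta)C_2\}$ by at most $\delta\epsilon$. If $C_1,C_2>0$, then every achievable pair satisfies
\begin{align}
\frac{R_1}{C_1}+\frac{R_2}{C_2}\le\epsilon\Big(1+\frac\delta{C_1}+\frac\delta{C_2}\Big).\label{eq:tri}
\end{align}
The time-division value is achievable with strong secrecy and stealth.
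\end{corollary}

\begin{remark}
The choice of $J$ matters. Let $X=(X_1,X_2)$ be two bits and $Y_t=X_t$. If $J$ is useless, or if it is noiseless, then independent uniform $V_t=X_t$ in (\ref{eq:in}) give the sum rate $2\epsilon\log2$. With the $J$ of Theorem~\ref{th:main} the sum capacity is at most $\epsilon(\log2+2\delta)$. Both wiretap capacities equal $\epsilon\log2$ in all three cases.
\end{remark}

The proof occupies the next six subsections. The first two collect the tools, the next three prove Theorem~\ref{th:main}, and the last proves Corollary~\ref{cor}.

\subsection{Comparison of Receivers}

Fix a code, and let $\bar p$ be the average of the laws of $X_1,\dots,X_n$. For a channel $A$ applied memorylessly to $X^n$, and a function $T$ of the messages, put
\begin{align*}
F_T(A)=\tfrac1nI(X^n;A^n|T).
\end{align*}
We write $F_0,F_1,F_2,F_{12}$ when $T$ is constant, $W_1$, $W_2$ or $(W_1,W_2)$. Differences of these are informations about the messages. For instance, $n(F_2(A)-F_{12}(A))=I(W_1;A^n|W_2)$.

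The first lemma is the telescoping identity of \cite{CK}, written in terms of posteriors.

\begin{lemma}\label{lem:cmp}
For channels $A,B$ there is a random $P\in\cP$ with $\E P=\bar p$ and
\begin{align*}
F_T(A)-F_T(B)=\E\,(f_A-f_B)(P).
\end{align*}
Suppose that $A,B$ are garblings of $A',B'$ and that $T$ is a function of $T'$. Then the corresponding $P'$ for $(A',B',T')$ satisfies $\E g(P)\ge\E g(P')$ for every continuous concave $g$.
\end{lemma}

\begin{IEEEproof}
Let $U_i=(T,A^{i-1},B_{i+1}^n)$. Replacing $B_i$ by $A_i$ one position at a time gives
\begin{align*}
n\big(F_T(A)-F_T(B)\big)=\sum_{i=1}^n\big[I(X_i;A_i|U_i)-I(X_i;B_i|U_i)\big].
\end{align*}
Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Take for $P$ the conditional law of $X_Q$ given $(Q,U_Q)$. For the second claim, generate $A$ and $B$ by garbling $A'$ and $B'$. Then $U_i-U_i'-X_i$, so $\E[P'|Q,U_Q]=P$. Jensen's inequality finishes the proof.
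\end{IEEEproof}

The next lemma is where the independence of the messages enters.

\begin{lemma}\label{lem:four}
Let $Z,\tilde Z$ be garblings of $Z^+,\tilde Z^+$, respectively. Suppose that
\begin{align*}
f_{\tilde Z}-f_Z=f_{\tilde Z^+}-f_{Z^+},
\end{align*}
and that this function is within $e$ of a continuous concave function. Then
\begin{align*}
F_1(\tilde Z)+F_2(Z^+)\ge F_0(Z)+F_{12}(\tilde Z^+)-2e.
\end{align*}
\end{lemma}

\begin{IEEEproof}
Lemma~\ref{lem:cmp} with $T=W_1$ and $T'=(W_1,W_2)$ gives
\begin{align*}
F_1(\tilde Z)-F_1(Z)\ge F_{12}(\tilde Z^+)-F_{12}(Z^+)-2e.
\end{align*}
By independence of the messages and data processing, $I(W_1;(Z^+)^n|W_2)\ge I(W_1;Z^n)$. That is,
\begin{align*}
F_2(Z^+)-F_{12}(Z^+)\ge F_0(Z)-F_1(Z).
\end{align*}
Add the two inequalities.
\end{IEEEproof}

\subsection{Gaussian Side Information}

Let $A$ be a finite channel, and attach a function $\xi_k:\cX\to\mathbb{R}$ to each output letter $k$. For a vector $s=(s_k)\ge0$, define the channel $A[s]$ as follows. It outputs $A$ and, when $A=k$, also
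\begin{align*}
\sqrt{s_k}\,\xi_k(X)+N,
\end{align*}
where $N$ is an independent standard Gaussian. Put
\begin{align*}
v_s(p)=\frac12\sum_ks_k\Pr(A=k)\Var\big(\xi_k(X)\,\big|\,A=k\big).
\end{align*}
This function lies in $\mathcal{C}_0$ and is linear in $s$.

\begin{lemma}\label{lem:gauss}
\mbox{}
\begin{enumerate}
\item[(a)] $f_{A[\tau s]}=f_A+\tau v_s+O(\tau^2)$ as $\tau\downarrow0$, uniformly in $p$ and in bounded $s$.
\item[(b)] Let $H(s)$ be a mixture of $A[s]$ and fixed finite channels, with fixed weights. For every code, $F_T(H(s))$ is concave in $s$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We use the following result of Payar\'o and Palomar \cite{PP}. Let $\Xi$ be a real random vector with finitely many values, observed as $(\sqrt{\lambda_i}\,\Xi_i+N_i)_i$ with independent standard Gaussian $N_i$. Let $\Sigma$ be the conditional covariance matrix of $\Xi$ given the observation. The mutual information $I(\lambda)$ satisfies
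\begin{align*}
\frac{\partial I}{\partial\lambda_i}=\frac12\E\Sigma_{ii},\qquad
\frac{\partial^2I}{\partial\lambda_i\partial\lambda_j}=-\frac12\E\Sigma_{ij}^2 .
\end{align*}
By the Schur product theorem, $I$ is concave in $\lambda\ge0$.

For (a), condition on $A=k$ and apply Taylor's theorem in dimension one. The second derivative is bounded because $\xi_k$ is.

For (b), split $nF_T(H(s))$ by the chain rule. The information in the discrete outputs does not depend on $s$. Given these outputs and $T$, the remaining outputs form a Gaussian channel as above, and its vector $\lambda$ is linear in $s$. The remaining information is thus an average of concave functions of $s$.
\end{IEEEproof}

Side information of this kind can imitate any function in $\mathcal{C}_0$.

\begin{lemma}\label{lem:dense}
Let $\varphi\in\mathcal{C}_0$ and $\eta>0$.
\begin{enumerate}
\item[(a)] There are $A$, $(\xi_k)$ and $s^0,s^1\ge0$ with $\|\varphi-(v_{s^1}-v_{s^0})\|\le\eta$.
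\item[(b)] There are finite channels $A^-,A^+$ and $c>0$ with $\|\varphi-c(f_{A^+}-f_{A^-})\|\le\eta$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Consider the closed linear span of the functions $p\mapsto1/\langle w,p\rangle$, where $w$ has positive entries. It contains $1/(1+\tau\langle z,p\rangle)$ for every $z\in\mathbb{R}^{\cX}$ and all small $|\tau|$. Differentiating repeatedly at $\tau=0$, we see that it contains every power $\langle z,p\rangle^m$. These powers span the polynomials, so the closed span contains all continuous functions.

Choose $r(p)=\sum_{k=1}^mb_k/\langle w_k,p\rangle$ with $\|\varphi-r\|\le\eta/2$. Since $L\varphi=0$, we have $\|\varphi-(r-Lr)\|\le\eta$. For a small $\kappa>0$ let $A(k|x)=\kappa w_k(x)$, $1\le k\le m$, and give the remaining probability to a letter $0$ with $\xi_0=0$. With $\xi_k=1/w_k$,
\begin{align*}
\Pr(A=k)\Var(\xi_k|A=k)=\kappa\Big(\sum_x\frac{p(x)}{w_k(x)}-\frac1{\langle w_k,p\rangle}\Big).
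\end{align*}
Hence $r-Lr=v_{s^1}-v_{s^0}$ whenever $s_k^1-s_k^0=-2b_k/\kappa$ for all $k\ge1$. This proves (a).

By Lemma~\ref{lem:gauss}(a), $c(f_{A[s^1/c]}-f_{A[s^0/c]})$ tends uniformly to $v_{s^1}-v_{s^0}$ as $c\to\infty$. Fix a large $c$ and quantize the Gaussian outputs. Along refining partitions that generate the Borel sets, the functions $f$ increase to their continuous limits, and they do so uniformly by Dini's theorem. Starting from (a) with $\eta/2$, we obtain (b).
\end{IEEEproof}

\subsection{Auxiliary Receivers}

Fix $\eta>0$, $\theta\in[0,1]$ and $\Delta_0\in\mathcal{C}_0$. In this subsection and the next we treat all $\B$ with $\|\Delta-\Delta_0\|\le\eta$.

Choose $G=c(f_{K^+}-f_K)+\ell\in\mathcal{G}$ with
\begin{align*}
0\le\Delta_0+G\le\hat C_1(\Delta_0)+\eta .
\end{align*}
Define
\begin{align*}
g_1&=\theta G,& u_1&=\theta(\Delta_0+G),\\
g_2&=(1-\theta)\Delta_0^\cap,& u_2&=(1-\theta)(\Delta_0^\cap-\Delta_0),
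\end{align*}
and
\begin{align*}
\psi=\theta\Delta_0-\max\{u_1,u_2\}.
\end{align*}
The function $g_2$ is concave and lies in $\mathcal{C}_0$. By the Lipschitz property, $u_1$ and $u_2$ take values in $[0,M]$, where
\begin{align}
M=\max\{\theta\hat C_1,(1-\theta)C_2\}+3\eta.\label{eq:M}
\end{align}
Direct substitution gives four pointwise relations:
\begin{align}
\psi+g_2&=\Delta_0+u_2-\max\{u_1,u_2\}\le\Delta_0,\label{eq:a}\\
\psi+g_1&=u_1-\max\{u_1,u_2\}\le0,\label{eq:b}\\
\psi&\ge\theta\Delta_0-M,\label{eq:c}\\
\psi+g_1+g_2&=(1-\theta)\Delta_0+\min\{u_1,u_2\}\nonumber\\
&\ge(1-\theta)\Delta_0.\label{eq:d}
\end{align}

We now build receivers that realize these functions. Form a list of nine finite channels:
\begin{itemize}
\item the channel $A$ that Lemma~\ref{lem:dense}(a) gives for $\Delta_0$, with its vectors $s^0,s^1$;
\item the three pairs that Lemma~\ref{lem:dense}(b) gives for $\psi-L\psi$, for $g_2$ and for $-v_{s^0}$;
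\item $K$ and $K^+$.
\end{itemize}
Let $J$ be any finite mixture in which each entry of the list is a separate component of positive weight. From here to the end of the proof of Theorem~\ref{th:main}, $Y_1$ and $Y_2$ denote the outputs of $\B^J_\epsilon$.

The channel $Y_2$ is a mixture that contains these nine components. Given a triple $(A^-,A^+,c')$, we \emph{shift} a mixture by moving weight $\epsilon c'$ from the component $A^-$ to the component $A^+$. This adds $\epsilon c'(f_{A^+}-f_{A^-})$ to its function $f$. All shifts below are possible once $\epsilon$ is small.

Say that a channel $Z$ \emph{represents} a continuous function $\varphi$ if
\begin{align*}
\|f_Z-f_{Y_2}-\epsilon(\varphi-L\varphi)\|\le3\eta\epsilon.
\end{align*}
Then $Y_2$ represents $0$ and $Y_1$ represents $\Delta_0$. The auxiliary receivers are as follows.
\begin{itemize}
\item $Z$ is $Y_2$ shifted by the triple for $\psi-L\psi$. It represents $\psi$.
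\item $\tilde Z$ is $Z$ shifted by the triple for $g_2$. It represents $\psi+g_2$.
\item $Z^+$ and $\tilde Z^+$ are $Z$ and $\tilde Z$ shifted by $(K,K^+,\theta c)$. They represent $\psi+g_1$ and $\psi+g_1+g_2$.
\item For $0\le\tau\le1$, shift $Y_2$ by the triple for $-v_{s^0}$. Then replace the component $A$, of weight $\omega$, by
\begin{align*}
A\big[\epsilon((1-\tau)s^0+\tau s^1)/\omega\big].
\end{align*}
Call the result $H_\tau$.
\end{itemize}
By Lemma~\ref{lem:gauss}(a), $f_{H_\tau}-f_{Y_2}$ is within $\eta\epsilon+O(\epsilon^2)$ of $\epsilon\tau(v_{s^1}-v_{s^0})$. So $H_\tau$ represents $\tau\Delta_0$ for small $\epsilon$. How small $\epsilon$ must be depends on $J$ and the choices above, but not on $\B$.

The channels $Z,\tilde Z$ are garblings of $Z^+,\tilde Z^+$. To see this, take an output of the component $K^+$ and, with the appropriate probability, garble it to $K$ and relabel it. Moreover $f_{\tilde Z}-f_Z=f_{\tilde Z^+}-f_{Z^+}$, and this function is within $\eta\epsilon$ of the concave function $\epsilon g_2$. Lemma~\ref{lem:four} thus applies with $e=\eta\epsilon$.

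\subsection{Bounding the Rates}

For each channel $S$ above, with $\varphi$ the function it represents, put
\begin{align*}
\Phi_T(S)=F_T(S)/\epsilon+(L\varphi)(\bar p).
\end{align*}
Suppose that $S$ and $S'$ represent $\varphi$ and $\varphi'$. Since $\E P=\bar p$ in Lemma~\ref{lem:cmp}, the affine parts cancel, and
\begin{align}
\varphi\le\varphi'+m\ \Longrightarrow\ \Phi_T(S)\le\Phi_T(S')+m+6\eta.\label{eq:mono}
\end{align}
The terms $(L\varphi)(\bar p)$ also cancel in Lemma~\ref{lem:four}. They vanish for $Y_1$, $Y_2$ and $H_\tau$. Therefore
\begin{align*}
\Phi_1&(Y_1)+\Phi_2(Y_2)\\
&\overset{(\alpha)}{\ge}\Phi_1(\tilde Z)+\Phi_2(Z^+)-12\eta\\
&\overset{(\beta)}{\ge}\Phi_0(Z)+\Phi_{12}(\tilde Z^+)-14\eta\\
&\overset{(\gamma)}{\ge}\Phi_0(H_\theta)+\Phi_{12}(H_{1-\theta})-M-26\eta\\
&\overset{(\zeta)}{\ge}\theta\Phi_0(Y_1)+(1-\theta)\Phi_0(Y_2)\\
&\qquad+(1-\theta)\Phi_{12}(Y_1)+\theta\Phi_{12}(Y_2)-M-38\eta .
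\end{align*}
Step $(\alpha)$ is (\ref{eq:mono}) with (\ref{eq:a}) and (\ref{eq:b}). Step $(\beta)$ is Lemma~\ref{lem:four}. Step $(\gamma)$ is (\ref{eq:mono}) with (\ref{eq:c}) and (\ref{eq:d}). In $(\zeta)$ we first use Lemma~\ref{lem:gauss}(b), which gives
\begin{align*}
\Phi_T(H_\tau)\ge\tau\Phi_T(H_1)+(1-\tau)\Phi_T(H_0).
\end{align*}
We then replace $H_1$ by $Y_1$ and $H_0$ by $Y_2$, again by (\ref{eq:mono}).

Now define
\begin{align*}
\rho_t&=\tfrac1n\big[I(W_t;Y_t^n)-I(W_t;Y_{\bar t}^n|W_{\bar t})\big]\\
&=F_0(Y_t)-F_t(Y_t)-F_{\bar t}(Y_{\bar t})+F_{12}(Y_{\bar t}).
\end{align*}
The chain of inequalities rearranges to
\begin{align*}
\theta\rho_1+(1-\theta)\rho_2\le\epsilon(M+38\eta).
\end{align*}
This holds for every code of every length. For an achievable pair, Fano's inequality and secrecy give $\liminf_n\rho_t\ge R_t$. With (\ref{eq:M}) we conclude that
\begin{align}
\theta R_1+(1-\theta)R_2\le\epsilon\big(\max\{\theta\hat C_1,(1-\theta)C_2\}+41\eta\big).\label{eq:local}
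\end{align}

\subsection{One Common Observation for All Channels}

Let $p,q\in\cP$ have total variation distance $\tau$. Write $p=(1-\tau)r+\tau p'$ and $q=(1-\tau)r+\tau q'$. For every channel $A$, concavity and the chain rule give
\begin{align*}
0\le f_A(p)-(1-\tau)f_A(r)\le\tau\log|\cX|+h(\tau),
\end{align*}
and the same holds for $q$. The functions $\Delta$ of all broadcast channels with input $\cX$ are thus equicontinuous and uniformly bounded. By the Arzel\`a--Ascoli theorem they have a finite $\eta$-net in $\mathcal{C}_0$.

Take also a finite $\eta$-net of values of $\theta$. Let $J$ be the uniform mixture of the entries of all the lists for the finitely many pairs $(\Delta_0,\theta)$. Let $\epsilon_0$ be the least of the corresponding thresholds. Then (\ref{eq:local}) holds for every $\B$ and every $\theta$ in the net.

By (\ref{eq:chain}) and (\ref{eq:sato}), both sides of (\ref{eq:local}) are Lipschitz in $\theta$ with constant $\epsilon\log|\cX|$. So (\ref{eq:main}) holds for all $\theta$ if
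\begin{align*}
\eta=\delta/(41+2\log|\cX|).
\end{align*}
Applying the result to $\B$ with its outputs exchanged gives the last claim of Theorem~\ref{th:main}.\hfill$\blacksquare$

\subsection{Tightness and Coding Scheme}

We show that $\hat C_t=C_t$ for at least one $t$ in each case of Corollary~\ref{cor}. By (\ref{eq:sato}) it suffices to show $\hat C_t\le C_t$.

\emph{Binary input.} Here $\cP=[0,1]$. Let $\ell$ be the best uniform affine approximation to $\Delta$, with error $e$. Taking $G=\mp\ell$ gives $\hat C_1,\hat C_2\le2e$. If $e>0$, Chebyshev's alternation theorem \cite{Cheney} gives three points at which $\Delta-\ell$ equals $\pm e$ with alternating signs. At the middle point, $\Delta$ is $2e$ above or below the chord through the other two. Hence $C_1\ge2e$ or $C_2\ge2e$.

\emph{Semi-deterministic.} If $Y_1$ is a function of $X$, then $V=Y_1$ in (\ref{eq:post}) gives $C_1\ge\max_pH(Y_1|Y_2)$. This equals $\max_pI(X;Y_1|Y_2)\ge\hat C_1$.

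\emph{More capable.} If $\Delta\ge0$, then $V=X$ gives $C_1\ge\max\Delta=\osc\Delta\ge\hat C_1$.

The remaining cases are symmetric. The converse in Corollary~\ref{cor} now follows from Theorem~\ref{th:main}, and $\theta=C_2/(C_1+C_2)$ gives (\ref{eq:tri}).

For achievability, split the block into two slots with independent encoders. In slot $t$, use the code of Hou and Kramer \cite{HK} for the wiretap channel from $X$ to $(Y_t,Y_{\bar t})$. As reference take the law $Q_{\bar t}$ of $Y_{\bar t}$ under a capacity-achieving input. At every rate below $\epsilon C_t$, this code has vanishing error probability and
\begin{align*}
\mathrm{D}\big(P_{W_tY_{\bar t}^{n_t}}\,\big\|\,P_{W_t}Q_{\bar t}^{n_t}\big)\to0,
\end{align*}
where $n_t$ is the slot length. This is effective secrecy, which combines strong secrecy and stealth. The slots are independent, so conditioning on $W_{\bar t}$ and the other slot reveals nothing further.\hfill$\blacksquare$

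\section{The Gap to the Outer Bound}

By (\ref{eq:chain}), the outer bound never exceeds the capacity region by a factor larger than two. The next theorem shows that this factor is approached. In its examples the outer bound is almost the whole rectangle, while the capacity region and the region of \cite{BMS} are almost the triangle.

\begin{theorem}\label{th:gap}
For every $\gamma\in(0,1)$ there is a finite broadcast channel with binary input and wiretap capacities $C_1,C_2>0$ such that
\begin{align*}
(1-\gamma)(C_1,C_2)\in\mathcal{R}_{\rm out}\quad\text{and}\quad\mathcal{R}\subseteq(1+\gamma)\mathcal{T}.
\end{align*}
There is also such a channel with ternary input and $C_1=C_2$. On it the outer bound overestimates the sum capacity by a factor of at least $2(1-\gamma)/(1+\gamma)$.
\end{theorem}

\begin{IEEEproof}
In both cases we construct $\B$ and then pass to $\B^J_\epsilon$, with $J$ and $\epsilon$ from Theorem~\ref{th:main} for a sufficiently small $\delta$. This multiplies $C_1$, $C_2$ and $\mathcal{R}_{\rm out}$ by $\epsilon$. We take $U$ constant in (\ref{eq:out}).

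\emph{Binary input.} Let $p=\Pr(X=1)$, $0<b<1/8$ and $d>0$. Put
\begin{align*}
\Gamma(p)&=\min\{p,\,1-p,\,\tfrac12-b\},\\
\Delta^*(p)&=\Gamma(p)-d\sum_{a\in\{2b,\frac12,1-2b\}}\Big(1-\frac{|p-a|}b\Big)^+ .
\end{align*}
Thus $\Delta^*\in\mathcal{C}_0$ is a concave function with three disjoint dents of depth $d$. Since $-d\le\Delta^*\le\frac12$ and $(\Delta^*)^\cap\le\Gamma$,
\begin{align*}
C_1(\Delta^*)\le\tfrac12+d,\qquad C_2(\Delta^*)\le d.
\end{align*}
Let $V_1,V_2$ be independent uniform signs, and let
\begin{align*}
\Pr(X=1|V_1,V_2)=\tfrac12+(\tfrac12-2b)V_1+bV_2 .
\end{align*}
The posteriors, and the means of $\Delta^*$ over them, are as follows.
\begin{center}
\begin{tabular}{c|c|c}
given & posterior & mean of $\Delta^*$\\\hline
nothing & $\frac12$ & $\frac12-b-d$\\
$V_1$ & $2b,\ 1-2b$ & $2b-d$\\
$V_2$ & $\frac12\pm b$ & $\frac12-b$\\
$V_1,V_2$ & $b,\ 3b,\ 1-3b,\ 1-b$ & $2b$
\end{tabular}
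\end{center}
Evaluated through (\ref{eq:post}) with $\Delta^*$, both bounds on $R_1$ in (\ref{eq:out}) equal $\frac12-3b$. Both bounds on $R_2$ equal $d$.

By Lemma~\ref{lem:dense}(b) there is a finite $\B$, with marginals $A^+$ and $A^-$, such that $\|c\Delta-\Delta^*\|\le e$. Here $e>0$ is arbitrary and $c>0$ depends on $e$. Replacing $\Delta^*$ by $c\Delta$ changes each of the four bounds, and each $C_t$, by at most $2e$. Choose $b$ and $d$ small, and then $e$ small compared with $d$. Then $C_1,C_2>0$ and $(1-\gamma)(C_1,C_2)\in\mathcal{R}_{\rm out}$. For small $\delta$, inequality (\ref{eq:tri}) gives the claim about $\mathcal{R}$.

\emph{Ternary input.} Let $\cX=\{0,1,2\}$ and $0<\beta<1/2$. Receiver $t$ sees $X$ unchanged, except that the input $0$ becomes $\bar t$ with probability $\beta$. By symmetry $C_1=C_2$. Given $Y_2$, the input is determined by whether $X\ne Y_2$, an event of probability at most $\beta$. So (\ref{eq:sato}) yields
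\begin{align*}
C_1\le\hat C_1\le\max_pH(X|Y_2)\le h(\beta).
\end{align*}
Take $X\sim(1-2q,q,q)$, and let $V_t$ indicate the event $X=t$. Then $V_t$ is a function of $Y_t$, and $(V_1,V_2)$ determines $X$. Both bounds on $R_t$ in (\ref{eq:out}) are therefore at least
\begin{align*}
H(X|Y_{\bar t})\ge(1-2q)\,\beta\log(q/\beta).
\end{align*}
As $\beta\to0$, the right side divided by $h(\beta)$ tends to $1-2q$. For small $q$ and then small $\beta$, all four bounds, and hence $C_1$ and $C_2$, are at least $(1-\gamma/3)h(\beta)$. In particular $(1-\gamma)(C_1,C_2)\in\mathcal{R}_{\rm out}$.

Theorem~\ref{th:main} with $\theta=\frac12$ gives $R_1+R_2\le\epsilon(h(\beta)+2\delta)$ on $\B^J_\epsilon$. Since $1/(1-\gamma/3)<1+\gamma$, this is at most $(1+\gamma)\epsilon C_1$ for small $\delta$.
\end{IEEEproof}

\begin{remark}
The gap remains if (\ref{eq:out}) is supplemented, as in \cite{XCC,GKP}, by inequalities from the broadcast channel without secrecy, such as $R_t\le I(V_t;Y_t)$ and $R_1+R_2\le I(V_t;Y_t)+I(V_{\bar t};Y_{\bar t}|V_t)$. The proof of Theorem~\ref{th:main} allows us to include a noiseless component in $J$. In both examples these right sides then stay bounded away from zero as $\epsilon\to0$, while the rates are $O(\epsilon)$.
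\end{remark}

\begin{remark}
Theorem~\ref{th:main} is asymptotic in $\epsilon$, and we have not estimated $\epsilon_0$ or the size of $J$. It does not determine the capacity region of a binary-input channel without a common observation. We also do not know whether $\hat C_1$ can be replaced by $C_1$ for every $\B$. The obstacle is Lemma~\ref{lem:four}, which allows any concave function in one direction but needs a garbling in the other.
\end{remark}

\end{document}
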